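# WHAT THE CRITIC ALREADY TELLS: MINIMAX RECONSTRUCTION FOR DECOMPOSED CRITICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decomposed critics estimate the value of a language model's state by combining learned history evidence with a prompt prior obtained from sibling rollouts. For binary rewards, Group-Anchored Value Estimation (GAVE) has error $O(\varepsilon+m^{-1/2})$, where $\varepsilon$ is the mean absolute error of the evidence and $m$ is the number of siblings. We determine how far this rate can be improved for within-prompt values and per-step advantages, at any fixed confidence level. If only the critic and the siblings are available, the rate is optimal. If the policy's action probabilities are also used, and the critic scores every action, the minimax advantage error is

$$\Theta\big(\varepsilon+\min\{\varepsilon^{1/2},\,(\varepsilon/m)^{1/3}\}\big),\qquad 0\le\varepsilon\le1.$$

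The cost of estimating the prior therefore vanishes with the critic's error, even for a fixed group size. Our estimator needs no additional rollouts, no knowledge of $\varepsilon$, and no separation between successful and failed histories. The cube root comes from prompts with extreme success probabilities. The improvement is specific to binary rewards: with $C\ge3$ equally spaced reward levels, the minimax expected within-prompt error is $\Theta(\min\{1,\sqrt{C/m}\})$, even with exact evidence and a known state distribution.

## 1 INTRODUCTION

Reinforcement learning for large language models often has to assign credit to many decisions from a single terminal reward. Two sources of information are commonly used. A critic predicts the outcome from a partial history, and a group of rollouts measures how often the prompt is solved.

GAVE (Anonymous, 2027) gives these sources separate jobs. The log-odds of success at a state equal the prior log-odds of the prompt plus a log-likelihood ratio, called the evidence. The group estimates the prior, and the critic learns the evidence. With $m$ sibling rewards and evidence error $\varepsilon$, the reconstructed value has error $O(\varepsilon+m^{-1/2})$. The second term remains however well the critic is trained.

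However, the prior and the evidence constrain each other. Suppose the first token has two choices, with likelihood ratios $2$ and $1/2$. The first choice then has probability $2/3$ among successes and $1/3$ among failures. On a prompt with success probability $p$, the policy must select it with probability $(1+p)/3$, so $p$ can be read from the policy without observing any reward. This calculation becomes arbitrarily unstable when the evidence is weak or slightly wrong. We therefore ask: *given an imperfect evidence critic, how much does the group still need to supply?*

We answer this with **Self-Consistent Anchoring (SCA)**. Among the priors compatible with the group, SCA selects the one that best reconciles the critic with the distribution of prefixes. Its analysis rests on an identity: a wrong prior can distort value differences only to the extent that it mispredicts that distribution. When the distribution is known, SCA has within-prompt error $O(\varepsilon+\min\{\sqrt\varepsilon,(\varepsilon/m)^{1/3}\})$ at fixed confidence. The distribution of the next token is always known. A critic that scores all next tokens therefore achieves the same rate for advantages, using only the existing rollouts.

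We prove matching lower bounds for all estimators, and for every number of rewards and reward-free prefixes. They show that GAVE is rate-optimal for the information it uses, and that SCA is rate-optimal when the prefix distribution is available. We also settle the rate, under exact evidence, for GAVE's extension to equally spaced reward levels, whose error analysis was left open. All our results are theoretical.

## 2 PRELIMINARIES

### 2.1 DECOMPOSED CRITICS

Fix a prompt, a policy $\pi$, and a step. Let $s$ be the prefix at that step, with distribution $d$ and finite support $\mathcal S$. Let $R\in\{0,1\}$ be the terminal reward. Write $p=P(R=1)$ and $V(s)=P(R=1\mid s)$, and assume $0<V(s)<1$, so that the evidence is finite. With $\mu_r$ denoting the distribution of $s$ given $R=r$, define

$$\Delta(s)=\log\frac{\mu_1(s)}{\mu_0(s)},\qquad g(q,z)=\frac{qe^z}{1-q+qe^z}. \tag{1}$$

Bayes' rule gives $V=g(p,\Delta)$. The map $g(q,\cdot)$ is $1/4$-Lipschitz for every $q\in[0,1]$.

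An evidence critic is a function $f:\mathcal S\to\mathbb R$, fixed before the group is drawn. Its error is $\varepsilon_f=\mathbb E|f-\Delta|$, where unmarked expectations are over $s\sim d$. Proposition 2 of Anonymous (2027) states that

$$\mathbb E|g(q,f)-V|\le |q-p|+\varepsilon_f/4\qquad\text{for all }q\in[0,1]. \tag{2}$$

GAVE takes $q$ to be a smoothed mean of the $m=G-1$ sibling rewards in a group of size $G$.

### 2.2 WITHIN-PROMPT ERROR AND MINIMAX RISK

The overall error in Eq. (2) cannot decay faster than $m^{-1/2}$ in general, since for a single state the task is to estimate a Bernoulli mean. Credit assignment, however, depends on differences between values. We study the within-prompt mean absolute error used in GAVE's evaluation:

$$W(\widehat V)=\mathbb E\big|(\widehat V-V)-\mathbb E(\widehat V-V)\big|. \tag{3}$$

This is a seminorm of $\widehat V-V$, and $W(\widehat V)\le2\,\mathbb E|\widehat V-V-z|$ for every constant $z$.

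An *instance* consists of $\mathcal S$, a joint law of $(s,R)$, and a critic $f$. An *estimator* sees $\mathcal S$, $f$, and $N\ge1$ independent prefixes, of which the first $m\le N$ come with their rewards. It may be randomized, and it returns a function $\widehat V:\mathcal S\to\mathbb R$. We allow $m=0$, and $N=\infty$ means that $d$ is known. GAVE operates with $N=m$.

Fix a failure probability $\beta\in(0,1/8]$, and set

$$L=\log(6/\beta),\qquad u_n=\min\{1,L/n\},\qquad u_0=1,\quad u_\infty=0.$$

The minimax risk $\mathcal R(\varepsilon,m,N)$ is the infimum of all $w$ for which some estimator satisfies $P(W(\widehat V)>w)\le\beta$ on every instance with $\varepsilon_f\le\varepsilon$. The symbol $\asymp$ denotes equality up to universal constant factors.

## 3 METHOD

We first relate the effect of a wrong prior to the distribution of prefixes (Section 3.1). This relation leads to the estimator and its guarantee (Section 3.2). We then apply the estimator at individual states, where next-token probabilities replace additional samples (Section 3.3).

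### 3.1 PRIOR ERRORS AND THE PREFIX DISTRIBUTION

Together with the exact evidence, a candidate prior $q$ predicts both a value function and a distribution of prefixes:

$$V_q=g(q,\Delta),\qquad d_q=q\mu_1+(1-q)\mu_0.$$

The true quantities are $V_p=V$ and $d_p=d$. The error in the predicted distribution is

$$D(q)=\|d_q-d\|_1=|q-p|\,\|\mu_1-\mu_0\|_1.$$

**Proposition 1 (Visibility of prior errors).** *For every $q\in[0,1]$,*

$$\big(V_q-V-(q-p)\big)\,d=(d_q-d)(1-p-V_q). \tag{4}$$

*Consequently, $W(g(q,f))\le2D(q)+\varepsilon_f/2$.*

Appendix A.1 contains the proof. When $\mu_0$ and $\mu_1$ are close, prefixes say little about $p$. Equation (4) shows that a prior error then acts almost as a constant offset, which has no effect on $W$. This is why we need no separation assumption.

### 3.2 SELF-CONSISTENT ANCHORING

Let $\bar R$ be the mean of the $m$ rewards, and let $\mathrm{kl}$ denote Bernoulli relative entropy. The group provides the confidence interval

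$$I=\{q\in[0,1]:m\,\mathrm{kl}(\bar R\,\|\,q)\le L\}, \tag{5}$$

with $I=[0,1]$ when $m=0$. Write $\widehat{\mathbb E}$ for the average over the $N$ prefixes, or for $\mathbb E$ when $N=\infty$. SCA computes

$$\ell(q)=\widehat{\mathbb E}\log\big(1-q+qe^{f(s)}\big),\qquad \widehat q\in\arg\max_{q\in I}\ell(q),\qquad \widehat V=g(\widehat q,f). \tag{6}$$

The concave function $\ell$ is the mixture log-likelihood used for label shift by Saerens et al. (2002). Its derivative is

$$\ell'(q)=\frac{\widehat{\mathbb E}\,g(q,f)-q}{q(1-q)}. \tag{7}$$

At a stationary point, the reconstructed values therefore average to the prior that produced them.

To state the guarantees, define the Bernoulli Hellinger distance $h$ and a rate function $\Phi_p$ by

$$h^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2,$$

$$\Phi_p(\varepsilon,u)=\min\left\{\sqrt\varepsilon,\ (\varepsilon u)^{1/3},\ \sqrt\varepsilon\Big(\frac{u}{p(1-p)}\Big)^{1/4}\right\}.$$

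**Proposition 2 (Multiplicative stability).** *Let $N=\infty$, and let $\widehat q$ maximize $\ell$ over any closed subinterval of $[0,1]$ containing $p$. Then*

$$W(g(\widehat q,f))\le\varepsilon_f/2+4\,\Phi_p\big(\varepsilon_f,h^2(p,\widehat q)\big). \tag{8}$$

Appendix A.2 contains the proof. In Eq. (2), the prior error is added to the critic error. In Eq. (8), it appears only in products with the critic error.

**Theorem 1 (Finite-sample guarantee).** *On every instance, with probability at least $1-\beta$, SCA satisfies both*

$$W(\widehat V)\le\varepsilon_f/2+20\sqrt{u_N}+20\,\Phi_p(\varepsilon_f,u_m) \tag{9}$$

*and $\mathbb E|\widehat V-V|\le\varepsilon_f/4+\sqrt{2u_m}$.*

Appendix A.3 contains the proof. The second bound shows that SCA keeps GAVE's rate for the overall error.

### 3.3 ADVANTAGES WITHOUT ADDITIONAL ROLLOUTS

Reward-free prefixes are useful when verification is expensive, but they still have to be generated. Advantage estimation avoids this cost. The advantage $A(s,a)=Q(s,a)-V(s)$ is a value centered under $\pi(\cdot\mid s)$, and this distribution is known.

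Let $(s,a)$ be the state and action at step $t$. Assume that they have finite support and that $Q(s,a)=P(R=1\mid s,a)\in(0,1)$. Set $\Delta(s,a)=\operatorname{logit}Q(s,a)-\operatorname{logit}p$. Suppose that the critic returns $f(s)$ and also $f(s,a)$ for every action, for example through a vocabulary-sized output head. Its error at step $t$ is

$$\varepsilon_t=\mathbb E_s|f(s)-\Delta(s)|+\mathbb E_{s,a}|f(s,a)-\Delta(s,a)|.$$

Write $I=[q_{\rm lo},q_{\rm hi}]$ and $f_s(a)=f(s,a)-f(s)$. At each visited state, perform three steps:

1. Find the smallest maximizer $v_s^\circ\in[0,1]$ of $\ell_s(v)=\sum_a\pi(a\mid s)\log(1-v+ve^{f_s(a)})$.
2. Clip $v_s^\circ$ to $[g(q_{\rm lo},f(s)),\,g(q_{\rm hi},f(s))]$, and call the result $\widehat v_s$.
3. Return $\widehat A(s,a)=g(\widehat v_s,f_s(a))-\sum_b\pi(b\mid s)\,g(\widehat v_s,f_s(b))$.

**Theorem 2 (Advantage guarantee).** *With probability at least $1-\beta$ over the $m$ sibling rewards, every step $t$ satisfying the assumptions above has*

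$$\mathbb E_{s,a}\big|\widehat A(s,a)-A(s,a)\big|\le\varepsilon_t+13\min\big\{\sqrt{\varepsilon_t},\,(\varepsilon_tu_m)^{1/3}\big\}. \tag{10}$$

*Here $(s,a)$ comes from a rollout independent of the siblings.*

Appendix A.4 contains the proof. The environment may be stochastic and unknown, and the constants do not depend on the horizon or the number of actions. Taking $m=0$ shows that any such critic already yields advantages with error $O(\varepsilon_t+\sqrt{\varepsilon_t})$ without a group.

## 4 LOWER BOUNDS

### 4.1 MAIN RESULTS

Every term in the preceding guarantees is necessary.

**Theorem 3 (Minimax rate).** *For all $\varepsilon\in[0,1]$, $\beta\in(0,1/8]$, $1\le N\le\infty$, and finite $0\le m\le N$,*

$$\mathcal R(\varepsilon,m,N)\asymp\varepsilon+\sqrt{u_N}+\min\big\{\sqrt\varepsilon,\,(\varepsilon u_m)^{1/3}\big\}. \tag{11}$$

*If instances are restricted to $p\in[1/8,7/8]$, the minimax risk is instead of order $\varepsilon+\sqrt{u_N}+\sqrt\varepsilon\,u_m^{1/4}$.*

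**Corollary 1 (Optimality for advantages).** *There is a universal $c>0$ with the following property. Fix $\varepsilon\in[0,1]$ and any rule that constructs $\widehat A$ from the policy, the critic, and $m$ complete sibling rollouts. On some MDP and critic with $\varepsilon_1\le\varepsilon$, its first-step error is at least*

$$c\big(\varepsilon+\min\{\sqrt\varepsilon,(\varepsilon u_m)^{1/3}\}\big)$$

*with probability greater than $\beta$. If the policy is withheld and $m\ge1$, the same holds with the bound $c(\varepsilon+\sqrt{u_m})$.*

Appendix A.5 contains both proofs. Table 1 lists the resulting regimes.

Table 1: Minimax within-prompt error, up to constants, at fixed confidence and with $m\ge1$.

| Available information | Regime | Error |
|---|---|---|
| Critic and siblings only | all $m$ | $\varepsilon+m^{-1/2}$ |
| Also the prefix distribution | $m\le\varepsilon^{-1/2}$ | $\varepsilon^{1/2}$ |
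| Also the prefix distribution | $\varepsilon^{-1/2}\le m\le\varepsilon^{-2}$ | $(\varepsilon/m)^{1/3}$ |
| Also the prefix distribution | $m\ge\varepsilon^{-2}$ | $\varepsilon$ |

GAVE attains the first row by Eq. (2). No change to its smoothing or to its use of sibling histories can improve that order. For a target error $w$ with $\varepsilon\ll w\ll\sqrt\varepsilon$, knowing the prefix distribution reduces the required number of rewards from order $w^{-2}$ to order $\varepsilon w^{-3}$.

### 4.2 WHERE THE CUBE ROOT COMES FROM

The hard instance has a small success probability $p$ and two common states with evidence $\log(3/2)$ and $\log(1/2)$. Their values average to $p$ minus a deficit of order $p^2$. A third state, with probability of order $p^2$ and value of constant order, makes up the deficit.

Now change $p$ by a relative amount $\kappa$, and let the third state absorb the change in the deficit. The prefix distribution stays the same, and so does the evidence at both common states. Up to constants, the critic error is $p^2\kappa$, each reward carries information $p\kappa^2$, and the value gap between the common states moves by $p\kappa$. The identity

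$$(p\kappa)^3=(p^2\kappa)(p\kappa^2)$$

explains the rate $(\varepsilon/m)^{1/3}$.

With three or more reward levels, the prior can change value differences while leaving the evidence and the prefix distribution exactly fixed. Appendix B determines the rate in that case.

## 5 RELATED WORK

**Critics for LLM post-training.** The decomposition, the error measure $\varepsilon_f$, and the within-prompt metric are taken from GAVE (Anonymous, 2027). OPPO (Li et al., 2026) and TPPO (Wang et al., 2026) also accumulate evidence in log-odds space. Outcome-conditioned action probabilities appear earlier in hindsight credit assignment (Harutyunyan et al., 2019). Venkatraman et al. (2026) and Manvi et al. (2026) give the critic other rollouts as context. Centering predictions under the policy, as in our third step, is used in Direct Advantage Estimation (Pan et al., 2022). We additionally use the policy to infer the prior, and determine the optimal error for a given evidence critic.

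**Estimating priors from unlabeled data.** Castelli & Cover (1996) compare labeled and unlabeled samples when a mixing proportion is unknown. The closest analysis of the likelihood in Eq. (6) with an imperfect predictor is by Garg et al. (2020). They bound the error of the class weights by sampling and calibration errors divided by a smallest Hessian eigenvalue, so their bound diverges as the evidence weakens. Maity et al. (2020) and Sun et al. (2023) study nonparametric classification and recalibration under label shift. Restricting a possibly biased estimate to a confidence region around an unbiased one is the idea behind anchored thresholding (Chen et al., 2021), whose rate involves the smaller of the bias and the sampling error. SCA combines these established ideas. To our knowledge, the separation-free product bound and the minimax rate in Eq. (11) are new.

## 6 CONCLUSION

For binary rewards, accurate evidence together with the policy contains the part of the prompt prior that matters for advantages. When the critic scores every action, this replaces GAVE's additive $m^{-1/2}$ term by $\min\{\sqrt\varepsilon,(\varepsilon/m)^{1/3}\}$, and no estimator improves that order in the worst case.

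The gain arises when $\varepsilon$ is small relative to $m^{-1/2}$. Our guarantees concern estimation under a fixed policy, and the constants are not optimized. Whether trained critics are accurate enough for SCA to improve policy optimization remains an empirical question.

## A PROOFS

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard inequalities

$$\|P-Q\|_1\le2H,\qquad H^2\le\mathrm{KL},\qquad \|P-Q\|_1^2\le\chi^2,\qquad \mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)}.$$

We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bretagnolle–Huber inequality, $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Tsybakov, 2009, Chapter 2).

### A.1 PROOF OF PROPOSITION 1

*Proof.* Since $V_qd_q=q\mu_1$ and $Vd=p\mu_1$,

$$\big(V_q-V-(q-p)\big)d=(q-p)(\mu_1-d)-V_q(d_q-d).$$

Substituting $\mu_1-d=(1-p)(\mu_1-\mu_0)$ and $d_q-d=(q-p)(\mu_1-\mu_0)$ gives Eq. (4).

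Because $|1-p-V_q|\le1$, summing absolute values over $s$ yields $\mathbb E|V_q-V-(q-p)|\le D(q)$. We also have $\mathbb E|g(q,f)-V_q|\le\varepsilon_f/4$. The claim follows from $W(\widehat V)\le2\,\mathbb E|\widehat V-V-(q-p)|$. □

### A.2 PROOF OF PROPOSITION 2

For $q\in(0,1)$, put $c_q=(q-p)/(q(1-q))$. Since $V_q-q=q(1-q)(\mu_1-\mu_0)/d_q$, we have $c_q(V_q-q)=1-d/d_q$. For any $N$, Eq. (7) therefore implies

$$(q-p)\,\ell'(q)\le-\widehat{\mathbb E}\Big[\frac d{d_q}-1\Big]+|c_q|\,\widehat{\mathbb E}|g(q,f)-V_q|. \tag{12}$$

The coefficient $c_q$ is unbounded near the endpoints. We control it by evaluating Eq. (12) at a midpoint.

**Lemma 1 (Midpoint bounds).** *Let $b\in[0,1]$, $q=(p+b)/2$, and $u\ge h^2(p,b)$. Then*

$$|c_q|\le2,\qquad |c_q|\,D(q)\le2u,\qquad c_q^2\le\frac{2u}{p(1-p)}.$$

*Proof.* The first bound follows from $|q-p|\le\min\{q,1-q\}\le2q(1-q)$. Next, the inequality $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$ gives

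$$\frac{(q-p)^2}{q(1-q)}=\frac{(b-p)^2}{2}\Big(\frac1{p+b}+\frac1{2-p-b}\Big)\le h^2(p,b)\le u.$$

The second bound now follows from $D(q)\le2|q-p|$. The third follows from $q(1-q)\ge p(1-p)/2$, which holds by concavity. □

*Proof of Proposition 2.* Let $q=(p+\widehat q)/2$ and $u=h^2(p,\widehat q)$. Optimality and concavity give

$$0\le\ell(\widehat q)-\ell(q)\le(\widehat q-q)\ell'(q)=(q-p)\ell'(q).$$

Since $\mathbb E[d/d_q-1]=\chi^2(d\|d_q)\ge D(q)^2$, Eq. (12) yields $D(q)^2\le|c_q|\varepsilon_f/4$. By Lemma 1,

$$D(q)^2\le\frac{\varepsilon_f}2,\qquad D(q)^3\le\frac{\varepsilon_fu}2,\qquad D(q)^4\le\frac{\varepsilon_f^2u}{8p(1-p)}.$$

Hence $D(\widehat q)=2D(q)\le2\Phi_p(\varepsilon_f,u)$. Apply Proposition 1. □

### A.3 PROOF OF THEOREM 1

*Proof.* The binomial Chernoff bound gives $P(p\notin I)\le2e^{-L}$. On the event $p\in I$, the triangle inequality through $\bar R$ gives

$$h^2(p,b)\le4u_m,\qquad |b-p|\le\sqrt{2u_m}\qquad\text{for all }b\in I. \tag{13}$$

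Here we used $h^2\le\mathrm{kl}$ and Pinsker's inequality. Both bounds are trivial when $u_m=1$. The bound on the overall error follows from Eqs. (2) and (13).

Write $\Phi=\Phi_p(\varepsilon_f,u_m)$. Three cases of Eq. (9) are immediate:

- If $N=\infty$, use Proposition 2 and $\Phi_p(\varepsilon_f,4u_m)\le2\Phi$.
- If $N<L$, use $W\le1$.
- If $\mu_0=\mu_1$, use Proposition 1 with $D\equiv0$.

Otherwise $u_N=L/N>0$. Set $\tau=5(\Phi+\sqrt{u_N})$. At most two points $q\in(0,1)$ satisfy $D(q)=\tau$, and they do not depend on the data. Fix one of them.

The product $\prod_{j\le N}\sqrt{d_q(s_j)/d(s_j)}$ has mean $(1-H^2(d,d_q)/2)^N\le e^{-N\tau^2/8}$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\widehat{\mathbb E}\Big[\frac d{d_q}-1\Big]\ge\widehat{\mathbb E}\log\frac d{d_q}\ge\frac{\tau^2}4-2u_N. \tag{14}$$

The variable $X=|g(q,f)-V_q|$ lies in $[0,1]$, so $\mathbb Ee^X\le1+(e-1)\mathbb EX\le e^{\varepsilon_f/2}$. Thus, with probability at least $1-e^{-L}$,

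$$\widehat{\mathbb E}X\le\varepsilon_f/2+u_N. \tag{15}$$

By a union bound, with probability at least $1-6e^{-L}=1-\beta$, we have $p\in I$ and Eqs. (14)–(15) at each of these points. This step does not require the rewards to be independent of the prefixes.

On this event, suppose that $D(\widehat q)\ge2\tau$. Choose $b$ between $p$ and $\widehat q$ with $D(b)=2\tau$, and let $q=(p+b)/2$. Then $b\in I$, $q\in(0,1)$, and $D(q)=\tau$. Since $q$ lies strictly between $p$ and the maximizer $\widehat q$, concavity gives $(q-p)\ell'(q)\ge0$. Equations (12), (14), and (15), together with $|c_q|\le2$, imply

$$\tau^2/4\le4u_N+|c_q|\varepsilon_f/2.$$

Lemma 1 and Eq. (13) give

$$|c_q|\varepsilon_f\le\min\left\{2\varepsilon_f,\ \frac{8\varepsilon_fu_m}\tau,\ \varepsilon_f\sqrt{\frac{8u_m}{p(1-p)}}\right\}\le8\Phi^2.$$

For the last inequality, take the entry corresponding to the term that attains the minimum in $\Phi$, and use $\tau\ge\Phi$ for the middle entry.

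We obtain $\tau^2\le16(u_N+\Phi^2)$, which contradicts the definition of $\tau$. Hence $D(\widehat q)<2\tau$, and Proposition 1 gives Eq. (9). □

### A.4 PROOF OF THEOREM 2

*Proof.* We work on the event $p\in I$, which does not depend on $t$.

**The problem at one state.** Conditional on $s$, the pair $(a,R)$ forms an instance with known distribution $\pi(\cdot\mid s)$ and prior $V(s)$. Its evidence is $\Delta(s,a)-\Delta(s)$, and its critic is $f_s$. Let $\varepsilon(s)$ be the error of this critic. The triangle inequality gives $\mathbb E_s\varepsilon(s)\le\varepsilon_t$. In this instance, the quantity $W(g(\widehat v_s,f_s))$ equals $\mathbb E_a|\widehat A-A|$.

Let $v_s^*$ be the result of clipping $v_s^\circ$ to $[V_{q_{\rm lo}}(s),V_{q_{\rm hi}}(s)]$. This interval contains $V(s)$, and $v_s^*$ maximizes $\ell_s$ on it by concavity. Proposition 2 therefore applies to $v_s^*$.

In log-odds coordinates, the interval used by the algorithm is this interval translated by $e_s=f(s)-\Delta(s)$. Translating an interval moves a clipped point by at most the size of the translation. Hence $\widehat v_s=g(v_s^*,z)$ for some $|z|\le|e_s|$. This also covers $v_s^*\in\{0,1\}$, where $\widehat v_s=v_s^*$.

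Since $g(g(v,z),y)=g(v,z+y)$, replacing $v_s^*$ by $\widehat v_s$ changes each reconstructed action value by at most $|e_s|/4$. With $h_s=h(V(s),v_s^*)$, we obtain

$$\mathbb E_a|\widehat A-A|\le\frac{|e_s|+\varepsilon(s)}2+4\min\big\{\sqrt{\varepsilon(s)},\,(\varepsilon(s)h_s^2)^{1/3}\big\}. \tag{16}$$

**Averaging over states.** Let $P_q$ be the joint law of $(s,R)$ with prior $q$ and conditionals $\mu_0,\mu_1$. Define $P_q'(s,r)=d(s)P_q(r\mid s)$. Then $H(P_p,P_q)=h(p,q)$, while data processing gives $H(P_q,P_q')=H(d_q,d)\le h(p,q)$. By the triangle inequality,

$$\mathbb E_s\,h^2(V(s),V_q(s))=H^2(P_p,P_q')\le4h^2(p,q).$$

The function $h(v,\cdot)$ increases away from $v$, so

$$h_s^2\le h^2(V(s),V_{q_{\rm lo}}(s))+h^2(V(s),V_{q_{\rm hi}}(s)).$$

Equation (13) now gives $\mathbb E_sh_s^2\le32u_m$. By the Jensen and Hölder inequalities,

$$\mathbb E_s\sqrt{\varepsilon(s)}\le\sqrt{\varepsilon_t},\qquad \mathbb E_s(\varepsilon(s)h_s^2)^{1/3}\le(32\,\varepsilon_tu_m)^{1/3}.$$

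Average Eq. (16), and use $\mathbb E_s|e_s|\le\varepsilon_t$ and $4\cdot32^{1/3}<13$. □

### A.5 PROOFS OF THEOREM 3 AND COROLLARY 1

Theorem 1 gives the upper bounds. For the lower bounds it suffices to treat each summand separately. We use the following form of Le Cam's method.

**Lemma 2 (Two instances).** *Consider two instances with the same $\mathcal S$ and $f$. Suppose that states $+$ and $-$ each have probability at least $1/3$ in both, and let $\Gamma_0\ne\Gamma_1$ be the two values of $V(+)-V(-)$. If the relative entropy between the data laws is at most $L/6$ in one direction, then every estimator has $W\ge|\Gamma_0-\Gamma_1|/6$ with probability greater than $\beta$ on one of the instances.*

*Proof.* Put $\widehat\Gamma=\widehat V(+)-\widehat V(-)$. On instance $i$, the triangle inequality gives $W\ge|\widehat\Gamma-\Gamma_i|/3$. Let $E$ be the event $|\widehat\Gamma-\Gamma_0|<|\Gamma_0-\Gamma_1|/2$. The stated error occurs on $E^c$ under instance 0, and on $E$ under instance 1. By the Bretagnolle–Huber inequality, one of these probabilities is at least $\frac14(\beta/6)^{1/6}$. This exceeds $\beta$ because $\beta^5\le8^{-5}<1/(6\cdot4^6)$. □

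*Proof of Theorem 3.*

**The term $\varepsilon$.** Let $M=2m+2$, let $d$ be uniform on $\{1,\dots,M\}\times\{+,-\}$, and let $f\equiv0$. For $\xi\in\{\pm1\}^M$, set $V(j,\pm)=g(1/2,\pm\xi_j\varepsilon)$. Then $p=1/2$ and $\varepsilon_f=\varepsilon$. With $\gamma=\tanh(\varepsilon/2)\ge\varepsilon/3$,

$$W\ge\frac1{2M}\sum_j\big|\widehat V(j,+)-\widehat V(j,-)-\xi_j\gamma\big|.$$

Draw $\xi$ uniformly, and condition on the data and the estimator's randomness. At least $M/2$ indices have no observed reward, and their signs remain independent and uniform. For each such index, at least one of the two signs makes the summand at least $\gamma$. With probability at least $1/2$, this happens for at least half of these indices. Hence some $\xi$ has $P(W\ge\varepsilon/24)\ge1/2$.

**The term $\sqrt{u_N}$.** Assume $N<\infty$. On $\{+,-\}$, take $\mu_1=(2/3,1/3)$, $\mu_0=(1/3,2/3)$, and $f=\Delta$. Compare the priors $1/4$ and $1/4-\delta$, where $\delta=\sqrt{u_N}/8$. Even if all $N$ rewards are revealed, the relative entropy is at most $16N\delta^2/3\le L/12$.

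Under prior $q$, the value gap is $2q/(1+q)-q/(2-q)$. Its derivative exceeds $1/2$ on $[1/8,1/4]$. Lemma 2 gives the lower bound $\sqrt{u_N}/96$.

**A family for the mixed term.** Fix $p\in(0,1/4]$ and $\theta,\kappa\in(0,1/2]$. Define $\eta$ by $\eta/(1-\eta)=4p^2\theta^2$, so that $\eta\le4p^2\theta^2\le1/16$. On $\{+,-,*\}$, let $d(\pm)=(1-\eta)/2$ and $d(*)=\eta$. For $q\in[p/2,p]$, define an instance with this prefix distribution and values

$$V^q(\pm)=\frac{q(1\pm\theta)}{1\pm q\theta},\qquad V^q(*)=q+\frac{\varphi(q)}{4p^2},\qquad \varphi(q)=\frac{q^2(1-q)}{1-q^2\theta^2}. \tag{17}$$

Since $3q^2/4\le\varphi(q)\le q^2$, we have $V^q(*)\in[3/64,1/2]$. In particular, $V^q(*)(1-V^q(*))\ge1/23$.

The two values $V^q(\pm)$ average to $q-\theta^2\varphi(q)$. Our choice of $\eta$ therefore gives $\mathbb EV^q=q$. Thus the instance has prior $q$, and its evidence at $\pm$ is $\log(1\pm\theta)$, which does not depend on $q$.

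We compare the instances $q=p$ and $q=p'=(1-\kappa)p$. In both, the critic is the exact evidence of the first.

*Critic error.* On $[p/2,p]$,

$$0<\frac{\varphi'(q)}{\varphi(q)}=\frac2q-\frac1{1-q}+\frac{2q\theta^2}{1-q^2\theta^2}\le\frac2q.$$

Hence $0<\partial_qV^q(*)\le1+1/(2p)\le1/p$. The derivatives of $\operatorname{logit}V^q(*)$ and $\operatorname{logit}q$ both lie in $[0,23/p]$, so the evidence at $*$ changes by at most $23\kappa$. Both instances therefore satisfy

$$\varepsilon_f\le92\,p^2\theta^2\kappa. \tag{18}$$

*Information.* We have $0<\partial_qV^q(\pm)=(1\pm\theta)/(1\pm q\theta)^2\le3/2$. Also $V^p(\pm)\in[p/2,3p/2]$, so $V^p(\pm)(1-V^p(\pm))\ge5p/16$. The prefix distributions coincide, so for every $N$ the relative entropy of the data is

$$m\,\mathbb E\,\mathrm{kl}(V^{p'}\|V^p)\le m\left(\frac{(3p\kappa/2)^2}{5p/16}+23\eta\kappa^2\right)\le13\,mp\kappa^2. \tag{19}$$

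The last step uses $\eta\le p/4$.

*Separation.* The gap $V^q(+)-V^q(-)=2\theta q(1-q)/(1-q^2\theta^2)$ has derivative at least $2\theta(1-2q)\ge\theta$. The two gaps thus differ by at least $p\theta\kappa$.

Since $mu_m\le L$, Eqs. (18)–(19) and Lemma 2 show that

$$92\,p^2\theta^2\kappa\le\varepsilon\quad\text{and}\quad p\kappa^2\le\frac{u_m}{100}\qquad\Longrightarrow\qquad\mathcal R\ge\frac{p\theta\kappa}6. \tag{20}$$

**Unrestricted priors.** Let $w=\min\{\sqrt\varepsilon,(\varepsilon u_m)^{1/3}\}$. If $w\le\varepsilon$, the first lower bound suffices. Otherwise, choose

$$\theta=\frac12,\qquad p=\frac{\varepsilon}{4w},\qquad \kappa=\frac{w^2}{5\varepsilon}.$$

Then $p\le1/4$ and $\kappa\le1/5$. Moreover, $92p^2\theta^2\kappa=23\varepsilon/80$ and $p\kappa^2=w^3/(100\varepsilon)\le u_m/100$. Equation (20) gives $\mathcal R\ge w/240$, which proves Eq. (11).

**Priors in $[1/8,7/8]$.** The first two constructions already have priors in this range. Let $w=\sqrt\varepsilon\,u_m^{1/4}$. We may again assume $w>\varepsilon$, which means $0<\varepsilon<\sqrt{u_m}$. Choose

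$$p=\frac14,\qquad\kappa=\frac{\sqrt{u_m}}5,\qquad\theta^2=\frac{\varepsilon}{4\sqrt{u_m}}.$$

Both priors lie in $[1/5,1/4]$, and both conditions in Eq. (20) hold. The resulting lower bound is $w/240$. □

*Proof of Corollary 1.* Realize each instance as an MDP whose first action $a\in\mathcal S$ has distribution $d$. The environment then draws a terminal outcome with success probability $V(a)$. At the root, the critic returns the exact evidence $0$, and for action $a$ it returns $f(a)$. Thus $\varepsilon_1=\varepsilon_f$.

A complete rollout reveals exactly $(a,R)$, and knowing the policy amounts to knowing $d$. The first-step advantage is $V-p$, so any estimate satisfies $\mathbb E|\widehat A-A|\ge W(\widehat A)/2$. Apply the lower bounds above with $N=\infty$ when the policy is given, and with $N=m$ when it is withheld. □

## B EXTENSION TO FINITE DISCRETE REWARDS

Let $R$ take the values $r_i=i/(C-1)$ for $i=0,\dots,C-1$. Following Appendix D of Anonymous (2027), assume positive prior probabilities $p_i$ and positive conditionals $\mu_i(s)$. The exact evidence is the vector $(\log(\mu_i/\mu_0))_i$.

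If $K_i$ of the $m$ siblings receive reward $r_i$, GAVE uses the prior $\widetilde p_i=(K_i+\alpha)/(m+C\alpha)$ with $\alpha>0$. With exact evidence, its reconstruction is

$$\widehat V=\frac{\sum_ir_i\widetilde p_i\mu_i}{\sum_i\widetilde p_i\mu_i}.$$

The target is $V(s)=\mathbb E[R\mid s]$, and $W$ is defined as before.

**Theorem 4 (Three or more levels).** *Let $C\ge3$ and $m\ge1$, and suppose that the evidence is exact. On every instance, GAVE satisfies*

$$\mathbb E_{\rm data}W(\widehat V)\le2\,\mathbb E_{\rm data}\mathbb E|\widehat V-V|\le2(1+\sqrt\alpha)\sqrt{C/m}.$$

*Conversely, every estimator, even one that knows $d$, has on some instance*

$$\mathbb E_{\rm data}W(\widehat V)\ge\frac1{64}\min\big\{1,\sqrt{\lfloor C/3\rfloor/m}\big\}.$$

Since GAVE also has $W\le1$, it is rate-optimal here for fixed $\alpha$. For $C=2$, the same information gives zero error by Proposition 2.

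*Proof.* **Upper bound.** We use the standard factor-two stability of Bayes' rule (see McDonald & Yüksel, 2020). Let $P_p$ and $P_{\widetilde p}$ be the joint laws under the two priors, and define $P'(s,i)=d(s)P_{\widetilde p}(i\mid s)$. Both $\|P_p-P_{\widetilde p}\|_1$ and $\|P_{\widetilde p}-P'\|_1$ are at most $\|\widetilde p-p\|_1$. Since rewards lie in $[0,1]$,

$$\mathbb E|\widehat V-V|\le\tfrac12\|P_p-P'\|_1\le\|\widetilde p-p\|_1.$$

The empirical frequencies have expected $\ell_1$ error at most $\sum_i\sqrt{p_i/m}\le\sqrt{C/m}$. Smoothing moves them by at most $2C\alpha/(m+C\alpha)\le\sqrt{C\alpha/m}$.

**Lower bound.** We use Assouad's method, first allowing zero probabilities. Put $k=\lfloor C/3\rfloor$ and $\rho=k/(C-1)\ge1/4$. The states are $(j,\pm)$ for $0\le j<k$.

Let $\mu_j$ be the point mass at $(j,-)$, let $\mu_{j+2k}$ be the point mass at $(j,+)$, and let $\mu_{j+k}$ be their average. For $\xi\in\{\pm1\}^k$, set

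$$w_j=\frac12+\xi_j\delta,\qquad\delta=\frac18\min\{1,\sqrt{k/m}\},\qquad p_{j+k}=\frac{w_j}k,\qquad p_j=p_{j+2k}=\frac{1-w_j}{2k}.$$

For every $\xi$, the distribution $d$ is uniform and the conditionals are the same. The gap in block $j$ is $\Gamma_j=V(j,+)-V(j,-)=2\rho(1-w_j)$. Writing $\widehat\Gamma_j$ for the estimated gap, we have

$$W\ge\frac1{2k}\sum_j|\widehat\Gamma_j-\Gamma_j|.$$

Flipping $\xi_j$ changes $\Gamma_j$ by $4\rho\delta$. The relative entropy between the two data laws is

$$\frac mk\,\mathrm{kl}\big(\tfrac12+\delta\,\big\|\,\tfrac12-\delta\big)\le\frac4{15},$$

so their total variation distance is below $0.37$. The average of $\mathbb E_{\rm data}|\widehat\Gamma_j-\Gamma_j|$ over the two instances is at least $2\rho\delta(1-\mathrm{TV})>\rho\delta$. Averaging over $\xi$ shows that some instance has $\mathbb E_{\rm data}W\ge\rho\delta/2\ge\delta/8$.

To restore positivity, mix every conditional with the uniform distribution at a small weight $\zeta>0$. Give any unused reward levels uniform conditionals and total prior mass $\zeta$, and rescale the other prior masses. The distribution $d$ remains uniform, and the evidence remains independent of $\xi$. The finitely many gaps and total variation distances above are continuous in $\zeta$. The strict inequality, and hence the lower bound, persists for sufficiently small $\zeta$. □
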